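# Sharp Coverage Bounds for Highest Density Conformal Regions with Data-Chosen Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KDE-HPD method of Sampson and Chan (2024) outputs a union of intervals whose endpoints are order statistics of the calibration scores. The same scores decide which order statistics are used. This paper determines how much coverage such a choice can cost. With $n$ independent scores, any rule that omits a fraction $a$ of the gaps between order statistics and returns $b$ intervals has miscoverage at most $\Psi(a,b/(n+1))$, where $\Psi$ is computed from Erlang's waiting time formula. The bound holds at every sample size with no remainder term, and the shortest union of $b$ intervals attains it as $b$ grows. When $1\ll b\ll n$, the worst-case loss at the 90% level is about $0.955\sqrt{b/n}$. We also find the exact exponent for training-conditional coverage. For KDE-HPD with the Normal kernel, the worst-case miscoverage at a small nominal level $\alpha$ is asymptotic to $\alpha\log(1/\alpha)$, so its stated finite-sample guarantee does not hold. Adjusting the nominal level restores the guarantee without another data split.

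## 1 Introduction

We study small prediction sets for a response $Y_{n+1}$ given predictors $\boldsymbol X_{n+1}$. Under the heteroscedastic regression model $Y=g(\boldsymbol X)+\sigma(\boldsymbol X)\epsilon$, it is natural to estimate $g$ and $\sigma$ on training data and then compute the signed scores

$$V_i=\{Y_i-\hat g(\boldsymbol X_i)\}/\hat\sigma(\boldsymbol X_i),\qquad i=1,\dots,n,$$

on calibration data. A region $C$ for the next score gives the prediction set $\hat C(\boldsymbol x)=\hat g(\boldsymbol x)+\hat\sigma(\boldsymbol x)C$. The coverage requirement is

$$\mathbb P\{Y_{n+1}\in\hat C(\boldsymbol X_{n+1})\}\ge 1-\alpha. \tag{1}$$

Put $N=n+1$, $V_{(0)}=-\infty$ and $V_{(N)}=\infty$. The order statistics cut the line into $N$ *gaps*. Omitting the gaps indexed by $S\subseteq\{1,\dots,N\}$ leaves

$$C_S=\bigcup_{i\notin S}[V_{(i-1)},V_{(i)}].$$

This is a union of $r(S)$ intervals, where $r(S)$ counts the maximal runs of consecutive indices outside $S$. If $S$ is fixed in advance, the miscoverage is at most $|S|/N$ (Wilks, 1941; Tukey, 1947). Signed conformal regression rests on this fact (Linusson et al., 2014).

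### 1.1 Motivation and Preview

A small region should omit gaps where the density is low, and their ranks are not known in advance. Sampson and Chan (2024) locate them with a kernel density estimate of the calibration scores. Their Theorem 1 asserts (1) by appeal to signed conformal regression. That argument does not apply, because $S$ now depends on the scores. Gaps that look sparse also tend to carry more probability than their number suggests.

Call any measurable, possibly randomized choice $\hat S$ based on the training and calibration data a *rank rule*. Our question is this: what coverage can a rank rule guarantee, given only how many gaps it omits and how many intervals it returns?

The answer involves the function

$$W_\lambda(x)=\sum_{k\ge0:\ k\lambda\le x}\frac{(k\lambda-x)^k}{k!}\,e^{x-k\lambda}. \tag{2}$$

For $\lambda<1$, $(1-\lambda)W_\lambda$ is the waiting time distribution of a queue with unit-rate Poisson arrivals and service time $\lambda$ (Erlang, 1909). Define

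$$\Psi(a,\theta)=\inf_{\lambda\ge0,\ c\ge0}\left\{\lambda a+c\theta+\frac1{W_\lambda(\lambda+c)}\right\}. \tag{3}$$

We show that a rule omitting $aN$ gaps and returning $\theta N$ intervals has miscoverage at most $\Psi(a,\theta)$, and that no smaller function of $(a,\theta)$ works at all sample sizes. Section 2 turns the bound into an algorithm. Section 3 states the results, Section 4 gives numerical values, and Section 5 concludes. Proofs are in the Appendix.

### 1.2 Related Work

The closest work concerns one interval. Frey (2013) calibrated the shortest interval containing a given number of order statistics. Without correction, its worst-case undercoverage is about $1.12\sqrt{\alpha/n}$. Di Bucchianico et al. (2001) obtained asymptotic corrections for smallest tolerance regions within a fixed class of sets. Neither treats a growing number of intervals.

A second approach uses uniform convergence (Scott & Nowak, 2006). For unions of $b$ intervals it bounds the loss by $O(\sqrt{b/n})$, and variance-sensitive inequalities improve the dependence on the level (Giné & Koltchinskii, 2006). These bounds do not identify the constant. Gao et al. (2025) compute a nearly shortest union of $b$ intervals on one half of the data and calibrate it on the other. Their set satisfies (1). It competes in length with the best such union at level $1-\alpha+O(\delta)$, for $\delta\gg\sqrt{(b+\log n)/n}$.

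A third approach builds the selection into the conformal procedure. Lei et al. (2013) include the candidate test point in the density estimate. Yang and Kuchibhotla (2025) and Liang et al. (2024) treat selection among candidate scores. Our bounds leave the selection unspecified, so they also cover a bandwidth chosen after inspecting the region.

Two ingredients are classical. With no limit on the number of intervals, the problem reduces to sums of the largest uniform spacings (Holst, 1980). With a penalty per interval, our dynamic program becomes the finite dam of Moran (1959). The martingales in Lemma 1 are discrete-time versions of those for doubly reflected Lévy processes (Avram et al., 2007). The Brownian analogue of the penalized problem is truncated variation (Łochowski & Miłoś, 2013). Our contribution is to derive sharp coverage bounds from this structure and to show that existing methods attain them.

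## 2 The Proposed Algorithm

We first write KDE-HPD as a rank rule. Let $\hat f$ be a kernel density estimate of the calibration scores, with distribution function $\hat F$. At nominal level $a$, let $(l_j,u_j)$ be the components of the highest density set of $\hat f$ with mass $1-a$. We measure the tail rates under $\hat f$, so that they add up to $a$, as signed conformal regression requires. The output region is

$$\bigcup_j\left[V_{(\lceil N\hat F(l_j)\rceil-1)},\ V_{(\lceil N\hat F(u_j)\rceil)}\right]. \tag{4}$$

Equivalently, gap $i$ is omitted exactly when $((i-1)/N,i/N]$ misses every $[\hat F(l_j),\hat F(u_j)]$. Hence $|\hat S|\le aN$, whatever the kernel and bandwidth.

The proposed method lowers the nominal level and caps the number of intervals.

**Algorithm 1: Rank-corrected KDE-HPD**

**Input:** level $\alpha$, cap $b\in\{1,\dots,N\}$, training and calibration data, test point $\boldsymbol x$.

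1. Fit $\hat g$ and $\hat\sigma$ on the training data, and compute the calibration scores.
2. Find the largest $a$ with $\Psi(a,b/N)\le\alpha$.
3. Form the region (4) at level $a$, with any kernel and any data-dependent bandwidth.
4. While the region has more than $b$ runs of retained gaps, join two adjacent runs. Call the result $C$.

**Output:** $\hat C(\boldsymbol x)=\hat g(\boldsymbol x)+\hat\sigma(\boldsymbol x)C$.

### 2.1 Level Selection Discussion

Step 2 does not involve the data. It need not be solved exactly, since every pair $(\lambda,c)$ in (3) gives an upper bound on $\Psi$. Theorem 2 supplies closed forms.

Steps 3 and 4 may be replaced by any rank rule with $|\hat S|\le aN$ and $r(\hat S)\le b$. One choice is the *shortest rule* with budgets $(m,b)$, which minimizes the length of $C_S$ subject to $|S|\le m$ and $r(S)\le b$.

## 3 Theoretical Guarantees

We need one assumption.

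**Assumption 1.** Given the training data, $V_1,\dots,V_{n+1}$ are i.i.d.

**Remark:** The regression model need not be correct, and ties are allowed. Exchangeability alone is not enough. If the scores are a random permutation of $1,\dots,N$, omitting only the longest bounded gap has miscoverage $1-2/N$.

Throughout, $0<a<1$ and $\theta>0$.

**Theorem 1.** *If a rank rule satisfies $\mathbb E|\hat S|\le aN$ and $\mathbb E\,r(\hat S)\le\theta N$, then*

$$\mathbb P(V_{n+1}\notin C_{\hat S})\le\Psi(a,\theta).$$

*In particular, Algorithm 1 satisfies (1). Conversely, if $\theta>1/N$ and the scores are uniform on $[0,1]$, the supremum of the miscoverage over such rules is at least*

$$\Psi(a,\theta-1/N)-\sqrt{\Psi(a,\theta)/N}.$$

**Remark:** At every sample size, the bound is therefore sharp to within one interval and about one binomial standard error. It requires the two budgets only in expectation, so it applies to (4), whose number of intervals is random.

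To evaluate $\Psi$, let

$$k_a(u)=au+\frac{u}{e^u-1},\qquad k_a(0)=1,\qquad \kappa(a)=\min_{u\in\mathbb R}k_a(u).$$

**Theorem 2.**

*(a) $a\le\Psi(a,\theta)\le a+a\log(1/a)$, with equality on the right when $\theta\ge a(1-a)$.*

*(b) For every real $u$,*

$$\Psi(a,\theta)\le a+\sqrt{2k_a(u)\theta}+\max(u,0)\,\theta.$$

*In particular, $\Psi(a,\theta)\le a+\sqrt{2\theta}$.*

*(c) As $\theta\to0$, locally uniformly in $a$,*

$$\Psi(a,\theta)=a+\{1+o(1)\}\sqrt{2\kappa(a)\theta}.$$

The rules behind the lower bound in Theorem 1 meet their budgets only on average. The shortest rule, which always meets them, also attains the bound.

**Theorem 3.** *Let the scores be uniform on $[0,1]$. Suppose $b\to\infty$, $b\le N$, and $m/N$ stays in a compact subset of $(0,1)$. The shortest rule with budgets $(m,b)$ has miscoverage*

$$\Psi(m/N,b/N)-o\big(\sqrt{b/N}\big).$$

**Remark:** By Theorem 2, the loss $\Psi(m/N,b/N)-m/N$ has order $\sqrt{b/N}$. So Theorem 3 identifies the worst-case loss to first order at every growth rate of $b$. Under the uniform law, a set has probability at most its length. Any method whose region is never longer than that of the shortest rule must therefore lose at least as much.

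**Remark:** Run the shortest rule with $m=\lfloor aN\rfloor$ and $a$ from Step 2. Fix a union of $b$ intervals with probability at least

$$1-a+(b+1)/n+\sqrt{\log(1/\delta)/(2n)}.$$

By Hoeffding's inequality, with probability at least $1-\delta$ it contains all but $m$ gaps, and the output is then no longer than it. This gives the volume guarantee of Gao et al. (2025) without splitting the calibration scores, and with the explicit correction $\alpha-a\le\sqrt{2b/N}$.

One might hope that smoothing protects KDE-HPD from the worst case. For small $\alpha$ it does not, even in the constant.

**Theorem 4.** *Let $M_n(\alpha)$ be the supremum, over score distributions, of the miscoverage of (4) at nominal level $\alpha$. For every kernel and bandwidth rule,*

$$M_n(\alpha)\le\alpha+\alpha\log(1/\alpha).$$

*For the Normal kernel and any deterministic bandwidths $h_n>0$,*

$$\lim_{\alpha\to0}\ \liminf_{n\to\infty}\ \frac{M_n(\alpha)}{\alpha\log(1/\alpha)}=1.$$

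*The limit is unchanged if the supremum is restricted to symmetric, infinitely differentiable densities with compact support.*

**Remark:** Theorem 1 of Sampson and Chan (2024) therefore fails for all small $\alpha$, and dividing $\alpha$ by a fixed constant would not repair it. The unfavorable density depends on $n$. There is no conflict with their consistency theorem or their simulations, which use fixed densities.

Finally, we consider coverage given the observed data. For $0<z<1$, let $W_{\lambda,z}$ be the sum (2) with its $k$th term multiplied by $z^k$. Put

$$\phi(y)=1+(1-z)\int_0^yW_{\lambda,z},\qquad t=t(\lambda,c,z)=1-\frac{z\,\phi(c)}{\phi(\lambda+c)}.$$

For $0<x<1$, define

$$I(x;a,\theta)=\sup_{\lambda,c\ge0,\ 0<z<1}\left\{\log\frac{z}{1-tx}-t(\lambda a+c\theta)\right\}.$$

Let $\Delta$ be the largest conditional miscoverage of $C_S$, given the training and calibration data, among all $S$ with $|S|\le aN$ and $r(S)\le\theta N$.

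**Theorem 5.** *For every $N\ge1/\theta$,*

$$\mathbb P(\Delta>x)\le e^{-NI(x;a,\theta)},$$

*and $I(x;a,\theta)>0$ whenever $x>\Psi(a,\theta)$. For continuous scores and fixed $(x,a,\theta)$,*

$$N^{-1}\log\mathbb P(\Delta>x)\to-I(x;a,\theta).$$

## 4 Numerical Values

Table 1 evaluates the formulas in Theorem 2. No simulation is involved.

| Nominal level $a$ | Minimizer of $k_a$ | Loss coefficient $\sqrt{2\kappa(a)}$ | Miscoverage bound with no cap |
|---|---|---|---|
| 0.20 | 2.05 | 1.194 | 0.522 |
| 0.10 | 3.19 | 0.955 | 0.330 |
| 0.05 | 4.19 | 0.740 | 0.200 |
| 0.01 | 6.27 | 0.386 | 0.056 |

*Table 1: The cost of choosing the ranks. The third column multiplies $\sqrt{b/N}$.*

Suppose the target is 90% coverage. With $N=10{,}000$ and $b=5$, Theorem 2(b) with $u=3.55$ shows that $a=0.078$ suffices. With $N=501$ and $b=2$, taking $u=4$ shows that $a=0.04$ suffices. With no cap, $a=0.0204$ suffices for every $N$.

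The correction is large for small calibration sets, where choosing the ranks on a separate fold may give shorter regions. For $b=1$, the calibration of Frey (2013) is tighter than ours.

## 5 Conclusion

Choosing ranks from the calibration scores breaks the conformal guarantee, but for independent scores a weaker guarantee remains. It depends only on the number of omitted gaps and the number of intervals, and Erlang's formula gives its sharp form. The shortest union of intervals attains it as the number of intervals grows. KDE-HPD attains its uncapped version as $\alpha\to0$. Inverting the bound makes either method valid in finite samples.

# Appendix

## A Two Lemmas

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and write $\xi(S)=\sum_{i\in S}\xi_i$. A *selection* on $L$ gaps is a subset of $\{1,\dots,L\}$ that depends on $\xi_1,\dots,\xi_L$ and on independent randomness. Define

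$$G_L=G_L(\lambda,c)=\max_{S\subseteq\{1,\dots,L\}}\{\xi(S)-\lambda|S|-c\,r(S)\},\qquad G_0=0.$$

**Lemma 1.** *Let $\lambda,c\ge0$ and $s=\lambda+c$. Then*

$$\frac{L}{W_\lambda(s)}-c\le\mathbb EG_L\le\frac{L}{W_\lambda(s)}. \tag{5}$$

*As $z$ ranges over $(0,1)$, $t=t(\lambda,c,z)$ ranges over $(0,1)$, and*

$$e^{-tc}z^{-L}\le\mathbb Ee^{tG_L}\le z^{-L}. \tag{6}$$

*Proof.* Write $W_{\lambda,1}=W_\lambda$. The function $W_{\lambda,z}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and equals 1 at 0. Termwise differentiation gives $W_{\lambda,z}'(x)=W_{\lambda,z}(x)-zW_{\lambda,z}(x-\lambda)$ for almost all $x>0$. Thus

$$W_{\lambda,z}(x)=1+\int_{x-\lambda}^xW_{\lambda,z}+(1-z)\int_{-\infty}^{x-\lambda}W_{\lambda,z},\qquad x\ge0. \tag{7}$$

This is a renewal equation with a nonnegative kernel. Solving it by iteration shows that $W_{\lambda,z}$ is nondecreasing and at least 1 on $[0,\infty)$.

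Next, put $H_i=\max_{0\le l\le i}G_l-c$. Gap $i$ is either omitted or ends a retained run, so

$$G_i=\max(G_{i-1}+\xi_i-\lambda,\ H_{i-1}).$$

Let $R_i=G_i-H_i$ and $O_i=H_i-H_{i-1}$. Then $R_0=c$, and

$$R_i=\min\{c,(R_{i-1}+\xi_i-\lambda)_+\},\qquad O_i=(R_{i-1}+\xi_i-s)_+,$$

$$G_L=\sum_{i\le L}O_i+R_L-c. \tag{8}$$

We apply the integration by parts identity $h(y)=\mathbb E(h-h')(y+\xi_1)$ to two functions.

For (5), let $\psi(x)=\int_0^xW_\lambda/W_\lambda(s)$. Let $h=\psi$ on $[0,s]$, continued with slope 1 beyond $s$. By (7),

$$\psi(x)-\psi'(x)=\psi(x-\lambda)-1/W_\lambda(s),\qquad \psi'(s)=1.$$

On either side of $s$, it follows that

$$(h-h')(R_{i-1}+\xi_i)=\psi(R_i)+O_i-1/W_\lambda(s).$$

Hence $\psi(R_i)+\sum_{l\le i}O_l-i/W_\lambda(s)$ is a martingale. Together with (8), this gives

$$\mathbb EG_L=\frac L{W_\lambda(s)}-\mathbb E\int_{R_L}^c(1-\psi').$$

Since $0\le\psi'\le1$ on $[0,c]$, (5) follows.

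For (6), equation (7) gives $\phi(x)-\phi'(x)=z\phi(x-\lambda)$ for $x\ge0$. Therefore $t=\phi'(s)/\phi(s)\in(0,1)$. It is continuous in $z$, with limit 1 as $z\to0$ and limit 0 as $z\to1$.

Let $h=\phi$ on $[0,s]$ and $h(x)=\phi(s)e^{t(x-s)}$ beyond $s$. Then

$$(h-h')(R_{i-1}+\xi_i)=z\,\phi(R_i)e^{tO_i},$$

so $z^L\,\mathbb E[\phi(R_L)e^{t\sum_{i\le L} O_i}]=\phi(c)$. Using $1\le\phi(R_L)\le\phi(c)$ and (8),

$$e^{-tc}z^{-L}\le\mathbb Ee^{tG_L}\le\phi(c)z^{-L}.$$

Concatenating blocks does not increase the total number of runs. So $G_{jL}$ is at least a sum of $j$ independent copies of $G_L$, and $(\mathbb Ee^{tG_L})^j\le\phi(c)z^{-jL}$. Letting $j\to\infty$ removes the factor $\phi(c)$. ∎

**Lemma 2.** *Among selections on $L$ gaps with $\mathbb E|S|=aL$ and $\mathbb E\,r(S)\le\theta L+1$, the supremum of $\mathbb E\xi(S)$ is at least $L\Psi(a,\theta)$.*

*Proof.* Let $v(x,y)$ be the supremum under the constraints $\mathbb E|S|=x$ and $\mathbb E\,r(S)\le y$, with value $-\infty$ if they are infeasible. Mixing selections shows that $v$ is concave. It is nondecreasing in $y$, at most $L$, and finite on $[0,L]\times[1,\infty)$.

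It therefore has a supergradient $(\lambda,c)$, with $c\ge0$, at the interior point $(aL,\theta L+1)$. Applying the supergradient inequality to the selection that attains $G_L(\lambda,c)$ gives

$$v(aL,\theta L+1)\ge\mathbb EG_L(\lambda,c)+\lambda aL+c(\theta L+1).$$

Omitting every gap shows that $\mathbb EG_L\ge(1-\lambda)L$. If $\lambda<0$, the right side would exceed $L$, which is impossible. So $\lambda\ge0$, and (5) completes the proof. ∎

## B Proof of Theorem 1

Given the training data, represent the scores as quantile transforms of independent uniform variables $U_1,\dots,U_N$. Let $D_1,\dots,D_N$ be the spacings of $U_1,\dots,U_n$ in $[0,1]$. If $U_N$ falls in the $i$th spacing, then $V_N$ lies in the $i$th gap. The conditional miscoverage of $C_S$ is thus at most $D(S)=\sum_{i\in S}D_i$, simultaneously for all $S$. Equality holds for continuous scores.

Take $\Sigma\sim\mathrm{Gamma}(N,1)$ independent of everything else. The variables $\xi_i=\Sigma D_i$ are independent standard exponentials with sum $\Sigma$. For all $\lambda,c\ge0$,

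$$N\,\mathbb ED(\hat S)=\mathbb E\xi(\hat S)\le\mathbb EG_N(\lambda,c)+\lambda aN+c\theta N.$$

The upper bound follows from (5).

For uniform scores the $D_i$ are observed. A rank rule can then draw $\Sigma$ and apply any selection $S$ to $\xi=\Sigma D$. If this rule meets the budgets, its miscoverage $p=\mathbb ED(S)$ is at most $\Psi(a,\theta)$. Since $0\le D(S)\le1$ and $\operatorname{Var}\Sigma=N$,

$$\mathbb E\xi(S)=Np+\operatorname{Cov}\{\Sigma,D(S)\}\le Np+\sqrt{N\Psi(a,\theta)}.$$

Lemma 2, with $L=N$ and $\theta-1/N$ in place of $\theta$, gives the lower bound. ∎

## C Proof of Theorem 2

**Part (a).** Taking $c=0$ and $\lambda=\log(1/a)$ gives the upper bound. By (5), every selection on $L$ gaps satisfies

$$\mathbb E\xi(S)\le L/W_\lambda(\lambda+c)+\lambda\mathbb E|S|+c\,\mathbb E\,r(S).$$

Take $S=\{1,\dots,\lfloor aL\rfloor\}$, divide by $L$, and let $L\to\infty$. This gives $\Psi\ge a$.

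Now take $S=\{i:\xi_i>\log(1/a)\}$. Then $\mathbb E|S|=aL$, $\mathbb E\,r(S)\le1+a(1-a)L$, and $\mathbb E\xi(S)=aL\{1+\log(1/a)\}$. The same limit gives the equality claim.

**Bounds on $W_\lambda$.** We may restrict (3) to $\lambda>0$, because the objective is at least 1 when $\lambda=0$. Write $\lambda=-\log(1-\zeta)/\zeta$ with $\zeta<1$, and put

$$q=\frac{\lambda-1}{\zeta}=\int_0^1\frac{y\,dy}{1-\zeta y},\qquad Z(x)=\frac{e^{\zeta x}-1}{\lambda-1}.$$

At $\zeta=0$, read $\lambda=1$, $q=1/2$ and $Z(x)=2x$.

The function $Z$ is increasing, vanishes at 0, and satisfies $Z(x)=1+\int_{x-\lambda}^xZ$. This is equation (7) with $z=1$. The inequalities

$$Z(x)\le W_\lambda(x)\le Z(x+\lambda) \tag{9}$$

hold on $[-\lambda,0)$. They extend to $x\ge0$ because the kernel of that equation is nonnegative. Also, for $y>0$,

$$(\lambda-1)a+1/Z(y)=q\,k_a(\zeta y)/y. \tag{10}$$

**Part (b).** Given $u$, take $c=u_++\sqrt{k_a(u)/(2\theta)}$ and $\zeta=u/c$. Since $q\le1/\{2(1-\zeta_+)\}$, we have $q/c\le1/\{2(c-u_+)\}$. By (9), $W_\lambda(\lambda+c)\ge Z(c)$. Then (10) gives

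$$\Psi(a,\theta)-a\le\frac{k_a(u)}{2(c-u_+)}+c\theta=\sqrt{2k_a(u)\theta}+u_+\theta.$$

**Part (c).** The upper bound follows from (b). For the lower bound, put $y=c+2\lambda$. By (9) and (10), the objective in (3), minus $a$, is at least

$$q\,k_a(\zeta y)/y+c\theta\ \ge\ 2\sqrt{q\kappa(a)\theta}-2\lambda\theta.$$

Since $k_a(u)\ge|u|\min(a,1-a)$, the left side is also at least $|\lambda-1|\min(a,1-a)$. By (b), only $\lambda=1+O(\sqrt\theta)$ can contribute to the infimum. For these values $q=1/2+O(\sqrt\theta)$, which proves the claim. ∎

## D Proof of Theorem 3

Write $e(S)=\xi(S)-|S|$. We first show that, for any selection on $L$ gaps and any event $B$,

$$\mathbb E[e(S)\mathbf 1_B]\le\sqrt{2L\,\mathbb P(B)\,\mathbb E\,r(S)}+\sqrt L. \tag{11}$$

Indeed, $e(S)\le G_L(1,c)+c\,r(S)$. By (5) and (9), $\mathbb EG_L(1,c)\le L/(2c)$. The function $G_L$ is 1-Lipschitz in each $\xi_i$, so the Efron–Stein inequality gives $\operatorname{Var}G_L\le L$. The left side of (11) is therefore at most

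$$\mathbb P(B)L/(2c)+\sqrt L+c\,\mathbb E\,r(S).$$

Optimizing over $c$ proves (11).

Put $a=m/N$, $\theta=b/N$ and

$$T=\max\{\xi(S):|S|\le m,\ r(S)\le b\}.$$

We claim that $\mathbb ET\ge N\Psi(a,\theta)-o(\sqrt{Nb})$. Fix a small $\varepsilon>0$, and let $J=\lceil\varepsilon^{-6}\rceil$. Below, $b$ is large in terms of $\varepsilon$. Implied constants depend only on the compact set containing $a$, unless $\varepsilon$ appears as a subscript.

**Independent blocks.** Split the gaps into $J$ consecutive blocks of lengths $L_j\le2N/J$. Let $\beta_j=(1-\varepsilon)\theta L_j+1$. Then $\beta_j\le3b/J$ and $\sum_j\beta_j\le(1-\varepsilon/2)b-2$.

By Lemma 2, there are independent selections $S_j$ on the blocks with $\mathbb E|S_j|=aL_j$, $\mathbb E\,r(S_j)\le\beta_j$, and

$$\mathbb Ee(S_j)\ge L_j\{\Psi(a,(1-\varepsilon)\theta)-a\}-1\ge(1-\varepsilon)L_j\{\Psi(a,\theta)-a\}-1.$$

The last step holds because $\Psi-a$ is concave and nonnegative.

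Replace $S_j$ by the empty set when $r(S_j)>\varepsilon^{-2}\beta_j$. This happens with probability at most $\varepsilon^2$. Let $S$ be the union of the resulting sets. By (11), the Cauchy–Schwarz inequality and Theorem 2(b),

$$\mathbb Ee(S)\ge N\Psi(a,\theta)-m-O(\varepsilon\sqrt{Nb})-O_\varepsilon(\sqrt N). \tag{12}$$

After the replacement,

$$\operatorname{Var}\sum_jr(S_j)\le\varepsilon^{-2}\sum_j\beta_j^2\le3\varepsilon^4b^2.$$

Also, $\operatorname{Var}|S|\le2\varepsilon^6N^2$ and $\big|\mathbb E|S|-m\big|\le\varepsilon^2N$. By Chebyshev's inequality, the event

$$B=\{r(S)>b-2\}\cup\{\,\big||S|-m\big|>\varepsilon N\}$$

has probability $O(\varepsilon^2)$.

**Meeting the budgets exactly.** Let $\tilde e(S)=\xi(S)-|S|\Sigma/N$, where $\Sigma=\sum_{i\le N}\xi_i$. Then $\mathbb E|\tilde e(S)-e(S)|\le\sqrt N$.

On $B$, set $S'=\{1,\dots,m\}$. Off $B$, there are two cases.

- If $|S|\ge m$, let $S'$ consist of $m$ cyclically consecutive members of $S$.
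- If $|S|<m$, let the complement of $S'$ consist of $N-m$ cyclically consecutive members of the complement of $S$.

In both cases $|S'|=m$ and $r(S')\le r(S)+2\le b$. Averaging over the starting member shows that we can arrange $\tilde e(S')\ge w\tilde e(S)$, where $w=m/|S|$ or $w=(N-m)/(N-|S|)$, respectively. Off $B$, we have $1-O(\varepsilon)\le w\le1$. Hence

$$\mathbb ET-m\ge\mathbb E\tilde e(S')\ge\mathbb Ee(S)-\mathbb E[e(S)\mathbf 1_B]-O(\varepsilon)\,\mathbb E[e(S)_+]-O(\sqrt N).$$

By (11), the subtracted terms total at most $O(\varepsilon\sqrt{Nb}+\sqrt N)$. Combine this with (12), let $b\to\infty$, and then let $\varepsilon\to0$. This proves the claim.

**The shortest rule.** The ratio $T/\Sigma=\max D(S)$ is independent of $\Sigma$, so its mean is $\mathbb ET/N$. For uniform scores, the shortest rule maximizes $D(S)$ among feasible sets containing the unbounded gaps $1$ and $N$. Adding these two indices to a set does not increase $r$.

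The claim, applied with $m-2$, bounds the miscoverage below by $\Psi((m-2)/N,\theta)-o(\sqrt{b/N})$. By concavity, $\Psi((m-2)/N,\theta)\ge\Psi(a,\theta)-2/m$. Theorem 1 gives the matching upper bound. ∎

## E Proof of Theorem 4

The upper bound follows from $|\hat S|\le\alpha N$ and Theorems 1 and 2(a).

For the lower bound we use a lattice of small atoms, each of probability $\rho/n$. An atom that receives no calibration score creates a dip in $\hat f$. We tune the lattice so that excluding the dip uses only about $1/n$ of the nominal level.

**Construction.** By scaling, take the bandwidth to be 1. Fix $0<\varepsilon<1/10$, and put $A=\pi(1+2\varepsilon)^2/4$. Define $\rho$, $d>0$ and $\gamma$ by

$$\alpha=(1+3\varepsilon)\,\varepsilon e^{-\rho}/\rho,\qquad \gamma=\rho e^{-d^2/2}=Ad^2.$$

As $\alpha\to0$, we have $\rho\sim\log(1/\alpha)$ and $d^2\sim2\log\rho$. We always let $n\to\infty$ first. The symbol $o(1)$ refers to $\rho\to\infty$.

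Let $J=\lfloor\varepsilon n/\rho\rfloor$. Put mass $\rho/n$ at each of $d,2d,\dots,Jd$. Divide the remaining mass equally between $0$ and $(J+1)d$. If $n_j$ scores fall at $jd$, then

$$n\hat f=K/\sqrt{2\pi},\qquad K(y)=\sum_jn_je^{-(y-jd)^2/2}.$$

Any fixed number of the counts $n_1,\dots,n_J$ converge jointly to independent Poisson variables with mean $\rho$. Call a count *regular* if $|n_j/\rho-1|\le\rho^{-1/8}$. Set $\ell=2\gamma+1/2$.

**The mass below $\ell$.** Consider the cell $y=jd+v$, $|v|\le d/2$, for $2\le j\le J-1$. There are three cases.

1. If $n_j>\sqrt\rho$, then $K\ge\sqrt\rho\,e^{-d^2/8}\ge\rho^{1/4}>\ell$ throughout the cell.

2. If both neighboring counts are regular, then
   $$K(jd+v)\ge e^{-v^2/2}\{\min(n_j,1)+2\gamma(1-\rho^{-1/8})\cosh(dv)\}. \tag{13}$$
   For large $\rho$ the right side increases with $|v|$, because $d\tanh(dv)\ge3v/2$ on $[0,d/2]$. If $n_j\ge1$, it is at least $2\gamma+1-o(1)>\ell$. If $n_j=0$ and $v=w/d^2$ with $w$ bounded, it equals $2\gamma+Aw^2+o(1)$. So $K\le\ell$ forces $|w|\le(2A)^{-1/2}+o(1)$. The mass of that set under $n\hat f$ is at most
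   $$\frac{\ell}{\sqrt{2\pi}}\cdot\frac{2(2A)^{-1/2}+o(1)}{d^2}=1+2\varepsilon+o(1).$$

3. Otherwise, $n_j\le\sqrt\rho$ and a neighboring count is not regular. By Poisson tail bounds, the limiting probability of this case is at most
   $$(\sqrt\rho+1)\rho^{\sqrt\rho}e^{-\rho}\cdot4e^{-\rho^{3/4}/3}.$$
   Such a cell contributes at most $\ell d$. Its expected contribution is therefore $o(e^{-\rho})$.

The end cells contribute $O(\ell d)$. Each unbounded tail contributes at most $\ell$, since $|K'|\ge K$ at distance at least 1 beyond the support.

Changing one score changes the number of cells of each type by a bounded amount. These numbers therefore have variance $O(n)$. With probability tending to one,

$$\int_{\{K\le\ell\}}\hat f\le\{1+2\varepsilon+o(1)\}\,\varepsilon e^{-\rho}/\rho<\alpha.$$

On this event, the closure of the highest density set is disjoint from $\{K\le\ell\}$.

**The omitted gaps.** Call $j$ *good* if $n_j=0$, both neighboring counts are regular, and

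$$\sum_{|i-j|\ge2}n_i\,e^{-(|i-j|d-1)^2/2}\le1/\rho.$$

For all but $O(\log n)$ indices, this sum has conditional mean at most $\rho^{-3+o(1)}$ given $n_j=0$. By Markov's inequality, each such index is good with probability $\{1-o(1)\}e^{-\rho}$.

Let $j$ be good, and let $k$ scores lie to the left of $jd$. For bounded $w$,

$$K(jd+w/d^2)=2\gamma+Aw^2+o(1).$$

With $\Phi$ the standard Normal distribution function, we also have

$$n\hat F(jd)=k+(n_{j+1}-n_{j-1})\Phi(-d)+O(1/\rho)=k+o(1).$$

The image of $\{K<\ell\}$ under $n\hat F$ therefore contains every point within $1/2+\varepsilon-o(1)$ of $k$.

With probability tending to one, the counts at the two large atoms ensure that $|k/N-1/2|\le0.6\varepsilon$ for all $1\le j\le J$. In that case

$$n\cdot\Big(\frac kN,\frac{k+1}N\Big]\subseteq\big[k-\tfrac12-0.6\varepsilon,\ k+\tfrac12+0.6\varepsilon\big].$$

By the description following (4), gap $k+1$ is omitted. The atom $jd$ lies in its interior, so it is not covered.

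Summing the masses of the good atoms gives

$$\liminf_nM_n(\alpha)\ge\{1-o(1)\}\,\varepsilon e^{-\rho}=\frac{1-o(1)}{1+3\varepsilon}\,\alpha\log(1/\alpha).$$

Let $\alpha\to0$ and then $\varepsilon\to0$.

Finally, fix $n$ and replace each atom by a symmetric smooth bump. As the width tends to zero, $\hat f$ converges uniformly and in $L^1$ to its version for the atoms. The strict inequalities above persist, and the bump at each good index lies inside an omitted gap. The law is symmetric about its midpoint, and (4) is translation equivariant. This proves the last assertion. ∎

## F Proof of Theorem 5

Let $T=\max\{\xi(S):|S|\le aN,\ r(S)\le\theta N\}$. By Appendix B, $\Delta\le T/\Sigma$, with equality for continuous scores.

**Upper bound.** Given $(\lambda,c,z)$, let $\tau=t/(1-tx)$. Rescaling each $\xi_i$ by $1+\tau x=(1-tx)^{-1}$ gives

$$\mathbb P(T>x\Sigma)\le\mathbb Ee^{\tau(T-x\Sigma)}=(1-tx)^N\,\mathbb Ee^{tT}.$$

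Now use $T\le G_N+N(\lambda a+c\theta)$ and (6).

As $z\to1$, we have $t\sim(1-z)W_\lambda(\lambda+c)$. The expression defining $I$ is then

$$t\{x-\lambda a-c\theta-1/W_\lambda(\lambda+c)+o(1)\}.$$

Hence $I>0$ when $x>\Psi(a,\theta)$.

**Lower bound.** Fix $L>\max(1/a,1/\theta)$, and put $\Sigma_L=\xi_1+\dots+\xi_L$. For a joint law $Q$ of $(\xi_1,\dots,\xi_L,S)$, let $\mathcal H(Q)$ be the relative entropy of its $\xi$-marginal with respect to independent standard exponentials. We consider only $Q$ with $\mathcal H(Q)<\infty$, which implies finite means. Let $\mathcal H_L$ be the infimum of $\mathcal H(Q)$ subject to

$$\mathbb E_Q\{\xi(S)-x\Sigma_L\}>0,\qquad \mathbb E_Q|S|<aL,\qquad \mathbb E_Q\,r(S)<\theta L. \tag{14}$$

These constraints can be met by taking $S=\{1\}$ and giving $\xi_1$ a large mean.

Use a feasible $Q$ independently on $\lfloor N/L\rfloor$ blocks. Retain the leftover gaps and leave their law unchanged. By the law of large numbers, $B=\{T>x\Sigma\}$ has probability tending to one under the resulting law $Q_N$. The entropy inequality

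$$Q_N(B)\log\{1/\mathbb P(B)\}\le\lfloor N/L\rfloor\,\mathcal H(Q)+\log2$$

then gives

$$\liminf_N N^{-1}\log\mathbb P(B)\ge-\mathcal H_L/L. \tag{15}$$

Problem (14) is convex and strictly feasible, so it has Lagrange multipliers $\tau,\lambda',c'\ge0$. By the Gibbs variational principle,

$$\mathcal H_L=-\log\mathbb E\exp\max_S\big[\tau\{\xi(S)-x\Sigma_L\}-\lambda'(|S|-aL)-c'\{r(S)-\theta L\}\big].$$

If $\tau=0$, taking $S=\varnothing$ shows that $\mathcal H_L=0$. Otherwise put $t=\tau/(1+\tau x)$, $\lambda=\lambda'/t$ and $c=c'/t$. The same rescaling as above yields

$$e^{-\mathcal H_L}=(1-tx)^Le^{tL(\lambda a+c\theta)}\,\mathbb Ee^{tG_L(\lambda,c)}.$$

The expectation is finite, which forces $t<1$. Lemma 1 supplies $z$ with $t=t(\lambda,c,z)$. The lower bound in (6) then gives

$$\mathcal H_L/L\le I(x;a,\theta-1/L).$$

This inequality also holds when $\tau=0$, because $I\ge0$.

As a function of $\theta>0$, $I$ is convex and at most $-\log(1-x)$. It is therefore continuous. Letting $L\to\infty$ in (15) completes the proof. ∎
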